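# Recovering a Generic Multivariate Polynomial from the Eigenvalues of the Matrix Method

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**
The matrix method for global minimization produces the critical values of a polynomial as eigenvalues. The inverse problem is considered here, for polynomials of degree $d\ge3$ in $n\ge2$ variables whose leading form is nonsingular but unknown. A generic such polynomial is determined by its complex critical values, up to an affine change of variables, if and only if $(n,d)$ is not $(2,3)$, $(2,4)$ or $(3,3)$. Outside these cases fewer than $2r$ of the values suffice, where $r$ is the number of moduli, while $r$ values never suffice. The weights at which a penalty of degree $d$ makes the leading form singular are also studied. They always determine the leading form up to finitely many choices. Outside the same three cases they determine a generic leading form up to the symmetries of the penalty. This proves a conjecture of Galuppi, Gesmundo, Turatti and Venturello on eigenvalues of symmetric tensors.

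*2020 Mathematics Subject Classification:* 14C34, 13P15, 15A69, 90C23.
*Keywords and Phrases:* Critical values, inverse eigenvalue problem, Stetter–Möller matrix, Lyashko–Looijenga map, tensor eigenvalues.

## 1 Introduction

Suppose that some critical values of a polynomial $q$ are given, together with its degree $d$ and the number $n$ of its variables. We ask whether these numbers determine $q$, up to an affine change of variables.

The question comes from the algorithm of Hanzon and Jibetean [9]. To minimize $p$, they form $q_\lambda=p+\lambda(x_1^d+\dots+x_n^d)$ with $d>\deg p$ even, and a matrix $A_\lambda$ whose eigenvalues are the critical values of $q_\lambda$. They set aside the determinant $\det(A_\lambda-zI)$, partly because it does not supply the eigenvectors, which carry the critical points. Such a matrix exists for every polynomial with nonsingular leading form, so one may ask how much information the determinant really loses.

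Let $n\ge2$ and $d\ge3$, and put
$$N=(d-1)^n,\qquad r=\binom{n+d}{n}-n^2-n,\qquad \sigma=n(d-2).$$
Here $N$ is the number of eigenvalues, and $r$ is the number of parameters left after affine changes of variables. We have $N>r$ exactly when $\sigma>d$, that is, when $(n,d)\ne(2,3),(2,4),(3,3)$.

We show that in all these cases a generic polynomial is determined by its critical values, among the polynomials of degree $d$ with nonsingular leading form. If $\sigma>2d$, any $2r-n-1$ of the values suffice (Theorem 4.1). In no case do $r$ values suffice (Theorem 4.3), so the three exceptions are genuine.

For generic $p$ of degree exactly $d$, the case just outside the range of [9], this applies to $q_\lambda$. A second spectrum appears in that case, because the leading form of $q_\lambda$ becomes singular for finitely many $\lambda$. We prove that these values, with multiplicities, determine the leading form of $p$ up to finitely many choices (Theorem 5.1). If $\sigma>d$, they determine a generic leading form up to the symmetries of the penalty (Theorem 5.3).

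The closest earlier work on the first problem is [12] and [11]. The former studies the map from a function to its critical values for unfoldings of simple singularities. The latter, building on work of Jaworski, computes its degree for simple elliptic singularities. Our three exceptions correspond to $D_4$, $\tilde E_7$ and $\tilde E_6$. In those papers there are as many parameters as critical values and the map is a covering with many sheets. We have not found a uniqueness theorem for $N>r$ in the literature.

The numbers in the second problem are, up to sign, the eigenvalues of a symmetric tensor [14]. The finiteness statement is Conjecture 1.3 of [4], where it is proved for binary forms and ternary cubics. The same paper expects the generic fiber to be one orbit for large $n$ and $d$, and checks this numerically for binary quintics and sextics.

Section 2 collects facts about critical values and their derivatives. Section 3 shows that these derivatives single out the affine functions on the critical set. This follows the strategy of variational Torelli theorems [2]. Sections 4 and 5 treat the two problems, and Sections 6 and 7 contain an example and conclusions.

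## 2 Critical values as eigenvalues

### 2.1 Preliminary notions

Throughout, $n\ge2$, $d\ge3$, and the field is $\mathbf C$. Let $P_j$ be the space of polynomials of degree at most $j$, and $S_j$ the space of forms of degree $j$. A form is *nonsingular* if its gradient vanishes only at $0$. Let $U\subset P_d$ consist of the polynomials whose part of degree $d$ is nonsingular.

Two polynomials are *equivalent* if $q'=q\circ\phi$ for an invertible affine map $\phi$. A property is *generic* if it holds on a nonempty Zariski open set.

Let $q\in U$ have leading form $g$, and let $J_q$ be the ideal of its partial derivatives. Put
$$\mathcal A=\mathbf C[x]/J_q,\qquad R=\mathbf C[x]/J_g,$$
and let $C_j$ be the image of $P_j$ in $\mathcal A$. We use three standard facts. The first two hold because the partial derivatives of $g$ form a regular sequence.

**(A)** We have $C_j/C_{j-1}\cong R_j$, and $R$ has Hilbert series $(1+t+\dots+t^{d-2})^n$. Every element of $J_q\cap P_j$ equals $a\cdot\nabla q$ with $a\in(P_{j-d+1})^n$. For $j=d$ the vector $a$ is unique.

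**(B)** The product $R_j\times R_{\sigma-j}\to R_\sigma\cong\mathbf C$ is a perfect pairing (Macaulay's theorem, see [16]).

**(C)** A finite scheme of length at most $j+1$ imposes independent conditions on $P_j$. In projective space the same holds for $S_j$.

By (A), $\dim\mathcal A=N$, $\dim C_d=r$ and $\dim C_1=n+1$. The spaces $P_i+(J_q\cap P_j)$ have constant dimension on $U$, so they vary continuously with $q$. The space $J_q\cap P_d$ is the tangent space to the equivalence class of $q$.

Let $u$ be the class of $q$ in $\mathcal A$. The Stetter–Möller matrix is the matrix of multiplication by $u$, and its eigenvalues are the critical values of $q$ [13]. Call $q$ *simple* if it has $N$ distinct critical values. Its critical points $\xi_1,\dots,\xi_N$ are then nondegenerate, evaluation identifies $\mathcal A$ with the algebra $\mathbf C^N$, and $u$ becomes the vector of critical values.

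### 2.2 Moving the critical values

Let $H$ be the Hessian matrix of $q$. Suppose that a critical point $\xi$ moves holomorphically while $q$ moves with velocity $h$. Then the critical value moves with velocity $h(\xi)$, and $H(\xi)\dot\xi+\nabla h(\xi)=0$. In particular,
$$\partial_eh(\xi)=0\quad\text{for all } e\in\ker H(\xi).\tag{1}$$
For simple $q$, the critical values $u_i=q(\xi_i)$ therefore have derivatives
$$\mathrm Du_i(h)=h(\xi_i),\qquad \mathrm D^2u_i(h_1,h_2)=-(\nabla h_1^TH^{-1}\nabla h_2)(\xi_i).\tag{2}$$

A *cusp* is a critical point of type $A_2$.

**Lemma 2.1** *There is $q_0\in U$ with one cusp, $N-2$ nondegenerate critical points, and $N-1$ distinct critical values.*

**Proof**
The pairs $(q,\xi)$ with $\nabla q(\xi)=0$ and $\det H(\xi)=0$ form an irreducible variety of dimension $\dim P_d-1$. At its general point $\xi$ is a cusp, since the cubic terms at $\xi$ are arbitrary. Its image in $U$ is an irreducible hypersurface $\Theta$.

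Near a general $q_0\in\Theta$ the distinct critical points move holomorphically on $\Theta$, and any degeneracy or equality of critical values persists. By (1), the tangent hyperplane of $\Theta$ is $\partial_eh(\xi)=0$. A second degenerate point would give another equation of this kind. Two critical points $\eta\ne\eta'$ with equal values would give $h(\eta)=h(\eta')$. By (C), either equation is independent of the first, which is impossible. □

For $q$ near $q_0$, suitable local coordinates near the cusp put $q$ in the form
$$t^3+a(q)t+b(q)+y_1^2+\dots+y_{n-1}^2.\tag{3}$$
The class of $h$ in the local algebra $\mathbf C[t]/(t^2)$ of $q_0$ is $\mathrm Db(h)+\mathrm Da(h)t$. Hence $\mathrm Da$ and $\mathrm Db$ are independent. The nearby polynomials with $a\neq0$ are simple, so simplicity is generic.

The next lemma uses the uniform position argument; compare [10].

**Lemma 2.2** *Let $\rho$ be the generic dimension of $C_d+uC_d$. For generic $q$, evaluation at any $\rho$ distinct critical points is injective on $C_d+uC_d$.*

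**Proof**
Vanishing of the gradient at two distinct points imposes $2n$ independent linear conditions on $P_d$. So the variety of polynomials with two marked critical points is irreducible, and the monodromy group of the critical points is doubly transitive. A loop around $a=0$ in (3) gives a transposition. The group is therefore the full symmetric group.

It follows that the variety of tuples $(q,\xi_1,\dots,\xi_N)$ with $q$ simple is irreducible. For generic $q$ some $\rho$ critical points give an injective evaluation. Hence the first $\rho$ do so outside a proper subvariety, and this subvariety cannot dominate $U$. □

## 3 Construction of the affine functions on the critical set

In this section $\sigma>d$. We describe $C_1$ using only $u$ and its first two derivatives.

Let $E=\sum x_i\partial_i$ and $\tilde q=q-\frac1dEq$. Then $\tilde q\in P_{d-1}$, and the class of $\tilde q$ is $u$. Consequently the space
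$$W=\{w\in C_d: uw\in C_d\}$$
contains $C_1$.

For simple $q$, the image of $\mathrm Du$ is $C_d$. The second derivative induces a symmetric bilinear map
$$Q:C_d\times C_d\to\mathcal A/C_d .$$
It is well defined because, if $h_1=b\cdot\nabla q$ with $b$ affine, then (2) gives $\mathrm D^2u(h_1,h_2)=-[b\cdot\nabla h_2]\in C_d$. For $w_1,w_2\in W$ put
$$\beta(w_1,w_2)=d\,\big(Q(uw_1,w_2)-Q(w_1,uw_2)\big),$$
and define
$$K=\{w_1\in W:\ \beta(w_1,w_2)\equiv(d-1)w_1w_2 \pmod{C_d}\ \text{ for all }w_2\in W\}.$$
The form $\beta$ is modelled on the commutator formula for the grading operator of a semisimple Frobenius manifold [3].

**Lemma 3.1** *Let $q$ be simple, and let $h_1,h_2\in P_d$ represent $w_1,w_2\in W$. Write $\tilde qh_i=f_i+a_i\cdot\nabla q$ with $f_i\in P_d$ and $a_i\in(P_d)^n$. Then $\beta(w_1,w_2)$ is the class of*
$$h_1Eh_2-h_2Eh_1+d\,(a_1\cdot\nabla h_2-a_2\cdot\nabla h_1).\tag{4}$$
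*In particular, $C_1\subseteq K$.*

**Proof**
The representations exist by (A). At a critical point $\nabla\tilde q=-\frac1dHx$, and therefore
$$\nabla f_i=\tilde q\,\nabla h_i-\tfrac1dh_iHx-Ha_i .$$
Since $f_i$ represents $uw_i$, substitution in (2) gives (4).

If $h_1\in P_1$, take $a_1=0$. Then $a_2\cdot\nabla h_1\in P_d$. Comparing the terms of degree $d+1$ gives $h_1Eh_2-h_2Eh_1\equiv(d-1)h_1h_2$ modulo $P_d$. □

For the reverse inclusion we use the penalized polynomials of [9] with a *large* weight. The next two lemmas describe the limit. In them,
$$g_0=\sum x_i^d,\qquad R=\mathbf C[x]/(x_1^{d-1},\dots,x_n^{d-1}),\qquad \ell=\sum x_i,\qquad v=(1+\ell)^{d-1},$$
and $s=\min(d,\sigma-d-1)$. We write $h_{[j]}$ for the part of $h$ of degree $j$.

By the strong Lefschetz property of $R$, due to Stanley [15], $R$ is a direct sum of *strings*. A string has a basis $w,\ell w,\dots,\ell^{\sigma-2a}w$, where $w$ is homogeneous of degree $a$ and $\ell^{\sigma-2a+1}w=0$. In particular $\ell^\sigma\ne0$, and multiplication by $\ell^j$ is injective on $R_1$ for $j\le d-1$.

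**Lemma 3.2** *If $h\in R_{\le s}$ and $vh\in R_{\le d}$, then $h\in R_{\le1}$.*

**Proof**
Subtract the part of $h$ of degree at most one. The hypotheses respect the decomposition into strings, so we may work in one string. Put $b=\max(a,2)$. If $b>s$ there is nothing to prove. Otherwise $h=f(\ell)\ell^{b-a}w$ with $\deg f\le s-b$.

The polynomial $F(t)=(1+t)^{d-1}f(t)$ has degree at most $d-1+s-b$. Its coefficient of $t^j$ vanishes whenever $d<b+j\le\sigma-a$. Since $\sigma-a\ge d+1+s-b$, this includes
$$d-b+1\le j\le d+1+s-2b .$$
These are $s-b+1$ exponents, all at most $d-1+s-b$ because $b\ge2$. So $F$ has at most $d-1$ nonzero terms.

The equations $(t\partial_t)^iF(-1)=0$ for $0\le i\le d-2$ form a Vandermonde system in these terms. Hence $F=0$. □

Put $W_0=\{h\in R_{\le d}:vh\in R_{\le d}\}$.

**Lemma 3.3** *Suppose $d<\sigma\le2d$. Then:*

*(i) $R_{\le d}+vR_{\le d}=R_{\le2d-1}$.*

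*(ii) If $h\in W_0$ satisfies*
$$hEh'-h'Eh-(d-1)hh'\in R_{\le d}\quad\text{for all }h'\in W_0,\tag{5}$$
*then $h\in R_{\le1}$.*

**Proof**
Here $s=\sigma-d-1\le d-1$. The pairing $\langle f,f'\rangle=(ff')_{[\sigma]}$ is nondegenerate by (B), and
$$R_{\le d}^\perp=R_{\le s},\qquad W_0^\perp=R_{\le s}+vR_{\le s}.$$

(i) The left side is contained in the right side. Its orthogonal complement is $\{\gamma\in R_{\le s}:v\gamma\in R_{\le s}\}$. Such a $\gamma$ lies in $R_{\le1}$ by Lemma 3.2, and $(v\gamma)_{[d]}=0$ makes it constant.

If $s\le d-2$, then $(v\gamma)_{[d-1]}=0$ gives $\gamma=0$, so both sides equal $R$. If $s=d-1$, then $\sigma=2d$ and both sides have codimension one.

(ii) Take $h'\in R_1$ in (5). The part of degree $d+1$ gives $h_{[d]}h'=0$. Since $d<\sigma$, (B) gives $h_{[d]}=0$.

Next pair (5) with $y\in R_t$, where $0\le t\le s$. The product $h_{[i]}h'_{[j]}$ contributes only when $i+j=\sigma-t$, and its coefficient is $j-i-d+1=s+2-t-2i$. Therefore
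$$y\cdot(s+2-t-2E)h=\alpha+v\gamma\quad\text{for some }\alpha,\gamma\in R_{\le s}.\tag{6}$$
For $t\le1$ the left side lies in $R_{\le d}$, so Lemma 3.2 gives $\gamma\in R_{\le1}$. For $y=1$, the part of degree $d$ shows that $\gamma$ is a constant $c$. Thus
$$(s+2-2E)h=\alpha+cv.\tag{7}$$
We claim that we may take $c=0$.

- If $s=d-1$, absorb $cv$ into $\alpha$.
- If $s=0$, the part of degree one of (7) reads $0=c(d-1)\ell$.
- If $s=d-2$, then (7) gives $(2-d)h_{[d-1]}=c\ell^{d-1}$. The equation $(vh)_{[2d-2]}=0$ now gives $c\ell^{2d-2}=0$. Since $\sigma=2d-1$, we get $c=0$.
- If $1\le s\le d-3$, use (6) with $y\in R_1$ not proportional to $\ell$. For $j=d-2$ and $j=d-1$, (7) gives $h_{[j]}=cv_{[j]}/(s+2-2j)$. Substitute this in the part of degree $j+1$ of (6) and cancel $\ell^j$. We obtain
$$c\,\frac{s+1-2j}{s+2-2j}\,y\equiv\gamma_{[1]}\pmod{\mathbf C\ell}.$$
The two fractions differ, so $c=0$.

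Now (7) gives $h_{[j]}=0$ for $j>\max(s,1)$. Lemma 3.2 then gives $h\in R_{\le1}$. □

**Proposition 3.4** *For generic $q$ we have $W=C_1$ if $\sigma>2d$, and $K=C_1$ if $d<\sigma\le2d$.*

**Proof**
The map $p\mapsto p-\frac1dEp$ is invertible on $P_{d-1}$. Given a nonsingular form $g$, a polynomial $V\in P_{d-1}$ and $\varepsilon\in\mathbf C$, put $q=g+\varepsilon p$, where $p-\frac1dEp=V$. Then $\tilde q=\varepsilon V$. We let $(g,V,\varepsilon)$ approach $(g_0,v,0)$.

Suppose $\sigma>2d$. For $\varepsilon\ne0$, $W$ is the kernel of multiplication by $V$ from $C_d$ to $\mathcal A/C_d$. At the limit point this kernel has dimension $n+1$, by Lemma 3.2 with $s=d$. Semicontinuity gives the assertion.

Suppose $d<\sigma\le2d$. The condition $K=C_1$ is constructible by (4). If it is not generic, it fails for a sequence of simple polynomials whose parameters tend to $(g_0,v,0)$. For each of them choose $h_1\in P_d$ that represents an element of $K$, has norm one, and is orthogonal to $P_1+(J_q\cap P_d)$ for a fixed Hermitian product. A subsequence converges, and the class $h\in R$ of the limit lies in $W_0\setminus R_{\le1}$.

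The map $(f,a)\mapsto f+a\cdot\nabla q$ on $P_d\oplus(P_d)^n$ has constant rank. Hence $Vh_1$ has a bounded preimage, and we may take $a_1=O(\varepsilon)$ in Lemma 3.1.

By Lemma 3.3(i), the map
$$P_d\oplus P_d\oplus(P_d)^n\to P_{2d-1},\qquad(h_2,f,a)\mapsto Vh_2-f-a\cdot\nabla q,$$
is surjective at the limit point, so its kernel varies continuously there. Thus every $h'\in W_0$ is a limit of polynomials $h_2$ representing elements of $W$, with $a_2=O(\varepsilon)$.

Passing to the limit in (4) and in the definition of $K$ gives (5). This contradicts Lemma 3.3(ii). □

## 4 Recovering the polynomial

### 4.1 Case: enough critical values are known

**Theorem 4.1** *Let $n\ge2$, $d\ge3$ and $(n,d)\ne(2,3),(2,4),(3,3)$. Put*
$$k=\begin{cases}N&\text{if }\sigma\le2d,\\ 2r-n-1&\text{if }\sigma>2d.\end{cases}$$
*Then $k\le N$ and $k<2r$. For generic $q\in U$, every $q'\in U$ that has $k$ distinct critical values in common with $q$ is equivalent to $q$.*

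**Proof**
If $\sigma\le2d$, then $N-r=\dim R_{\le\sigma-d-1}<r$. If $\sigma>2d$, Proposition 3.4 gives $\dim(C_d+uC_d)=k$ generically. The inequalities follow.

Call $q$ *good* if it is simple, satisfies the conclusion of Proposition 3.4, and evaluation at any $k$ of its critical points is injective on $C_d+uC_d$. Goodness is generic by Lemma 2.2, and it is invariant under equivalence.

Suppose the theorem is false. Consider the tuples $(q,\xi_1,\dots,\xi_k,q',\eta_1,\dots,\eta_k)$ in which $q$ and $q'$ are inequivalent, the $\xi_i$ and $\eta_i$ are their critical points, and the values $q(\xi_i)=q'(\eta_i)$ are distinct. They form a constructible set that dominates $U$. It therefore has a holomorphic section over an open set $\Omega$ of good polynomials. Write $q'=\psi(q)$.

Let $\mathrm{ev}$ and $\mathrm{ev}'$ denote evaluation at the $\xi_i$ and at the $\eta_i$, and use primes for the objects attached to $q'$. Differentiating the common values gives
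$$\mathrm{ev}(h)=\mathrm{ev}'(\mathrm D\psi(h)),\qquad h\in P_d .$$
The left side has rank $r$. So the image of $\mathrm D\psi$ maps onto $C_d'$, and
$$T:=\mathrm{ev}(C_d)=\mathrm{ev}'(C_d').$$
It also follows that $(\phi,q)\mapsto\psi(q)\circ\phi$ is a submersion to $P_d$. Its image contains good polynomials, so we can fix $q\in\Omega$ for which $q'$ is good too.

We claim that
$$\mathrm{ev}(C_1)=\mathrm{ev}'(C_1').\tag{8}$$
If $\sigma>2d$, injectivity on $C_d+uC_d$ and the equality $W=C_1$ give
$$\mathrm{ev}(C_1)=\{w\in T:\mathrm{ev}(u)\,w\in T\}.$$
The same holds for $q'$, and $\mathrm{ev}(u)=\mathrm{ev}'(u')$. This proves (8) in that case.

If $\sigma\le2d$, identify both algebras with $\mathbf C^N$. Then $u=u'$ and $C_d=C_d'$, so $W=W'$. Differentiating $u=u'\circ\psi$ twice gives $Q=Q'$, because the term containing $\mathrm D^2\psi$ lies in $T$. Hence $K=K'$, which is (8).

Both spaces in (8) have dimension $n+1$. So there is an invertible affine map $\phi$ with $\phi(\xi_i)=\eta_i$ for all $i$. The polynomial $h=q'\circ\phi-q$ and its gradient vanish at $\xi_1,\dots,\xi_k$.

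Since $\mathrm{ev}$ is injective on $C_d$, we have $h=b\cdot\nabla q$ with $b$ affine. Then $0=\nabla h(\xi_i)=H(\xi_i)b(\xi_i)$, so $b$ vanishes at every $\xi_i$. These points affinely span $\mathbf C^n$, so $b=0$. Thus $q'\circ\phi=q$, a contradiction. □

**Corollary 4.2** *If $q$ and $q'$ in Theorem 4.1 are real, the affine map between them is real. In particular they have the same infimum on $\mathbf R^n$, and their real minimizers correspond.*

**Proof**
We may take $q$ simple. An equivalence matches critical points with equal values, and these points affinely span $\mathbf C^n$. So the equivalence is unique and equals its complex conjugate. □

### 4.2 Case: only $r$ critical values are known

The obstruction is the triple branching at a cusp, familiar from [12].

**Theorem 4.3** *For all $n\ge2$ and $d\ge3$ there is a nonempty Euclidean open subset of $U$ in which every polynomial shares $r$ distinct critical values with an inequivalent member of $U$.*

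**Proof**
Take $q_0$ from Lemma 2.1, with cusp $\xi$. Its critical points affinely span $\mathbf C^n$. Indeed, if an affine function $h$ vanishes on them, then $(x_j-x_j(\xi))h\in J_{q_0}$ for all $j$. So $R_1$ annihilates the linear part of $h$. Since $\sigma\ge2$, (B) shows that this part is zero, and then $h=0$.

Let $L$ be a complement of $J_{q_0}\cap P_d$ in $P_d$. The differentials of $a$ and $b$ in (3), together with those of the other critical values $u_3,\dots,u_N$, span $L^*$. After renumbering, $(a,b,u_3,\dots,u_r)$ are therefore local coordinates on $q_0+L$.

Let $\tau$ multiply $a$ by $e^{2\pi i/3}$ and fix the other coordinates. It preserves the $r$ critical values
$$b\pm\sqrt{-4a^3/27},\quad u_3,\dots,u_r .$$
Suppose $\tau(q)=q\circ\phi_q$ along a sequence $q\to q_0$ with $a(q)\ne0$. The map $\phi_q$ matches critical points with equal values. The critical points of $q_0$ have distinct values and span, so $\phi_q$ tends to the identity.

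But $(\phi,q)\mapsto q\circ\phi$, with $q\in q_0+L$, is locally biholomorphic at $(\mathrm{id},q_0)$. Hence eventually $\tau(q)=q$, which is false. So all $q\in q_0+L$ near $q_0$ with $a(q)\ne0$ have the stated property, and their affine transforms fill an open set. □

In the three exceptional cases $r=N$. There, even the full list of critical values does not determine a generic polynomial.

## 5 Recovering the leading form from the exceptional weights

Fix any nonsingular $g\in S_d$, for instance $\sum x_i^d$. If $f$ is the part of degree $d$ of $p\in P_d$, then $p+\lambda g$ leaves $U$ exactly at the roots of
$$\Phi(f)(\lambda)=\mathrm{Disc}(f+\lambda g)/\mathrm{Disc}(g).$$
This is a monic polynomial of degree $n(d-1)^{n-1}$.

We use the following facts from [5, Ch. 1]. The hypersurface $\Delta=\{\mathrm{Disc}=0\}$ is projectively dual to the Veronese variety. Its smooth points are the forms whose only singular point $\xi\in\mathbf P^{n-1}$ is a node. The tangent hyperplane there is $\{h:h(\xi)=0\}$.

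**Theorem 5.1** *Let $n\ge2$ and $d\ge3$. If $0$ is the only root of $\Phi(f)$, then $f=0$. Consequently $\Phi$ is a finite map, and all its fibers are finite.*

**Proof**
The hypothesis says that $g_t=g+tf$ is nonsingular for every $t\in\mathbf C$. So is $G_t=g_t+y_1^d+y_2^d+y_3^d$. We apply two classical results to the hypersurfaces $G_t=0$.

- A period map defined on all of $\mathbf C$ is constant [8].
- For a smooth hypersurface $G=0$ of degree $d\ge3$ and dimension at least three, the differential of the period map has kernel $(J_G)_d$ ([6]; [16, Ch. 6]).

They give $f\in J_{G_t}$. Setting $y=0$, we obtain $f=(B(t)x)\cdot\nabla g_t$. The matrix $B(t)$ is unique by (A), hence holomorphic in $t$.

Solve $\gamma'=-B\gamma$ with $\gamma(0)=I$. Then $g_t\circ\gamma(t)$ is constant, so $g_t=g\circ\Gamma(t)$ with $\Gamma=\gamma^{-1}$. The stabilizer of $g$ is finite by (A). Thus the entries of $\Gamma$ are entire algebraic functions, hence polynomials, and $\det\Gamma=1$.

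Take the Smith form at infinity:
$$\Gamma=M_1\,\mathrm{diag}(t^{a_1},\dots,t^{a_n})\,M_2,\qquad M_1,M_2\in GL_n(\mathbf C[[1/t]]),$$
with integers $a_1\ge\dots\ge a_n$ of sum zero. We bound them by a weight argument of the kind used in [1].

The coefficients of $g_t\circ M_2^{-1}$ have poles of order at most one at infinity. So every monomial $x^\alpha$ of the nonsingular form $\bar g=g\circ M_1(\infty)$ satisfies $\sum\alpha_ja_j\le1$. On the span of the first $i$ coordinate vectors, the last $i-1$ partial derivatives of $\bar g$ have a common nontrivial zero. Hence some $\partial_j\bar g$ with $j\le n+1-i$ is not identically zero on that span. This gives
$$(d-1)a_i+a_{n+1-i}\le1,\qquad i=1,\dots,n .$$

Adding the inequalities for $i$ and $n+1-i$ gives $a_i+a_{n+1-i}\le2/d<1$. These integers have sum zero, so they all vanish. Therefore $(d-2)a_1\le1$. If $d\ge4$, then $\Gamma$ is constant and $f=0$.

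If $d=3$, then $\Gamma=I+tL$ for a constant matrix $L$. The coefficient of $t^2$ in $g(x+tLx)$ vanishes, so
$$\sum_jx_jF_j=0,\qquad F_j(x)=(\partial_jg)(Lx).$$
Choose coordinates with $\ker L=\{x_1=\dots=x_m=0\}$. The $F_j$ depend only on $x_1,\dots,x_m$, so the relation gives $F_j=0$ for $j>m$. As $g$ is nonsingular, the quadrics $F_1,\dots,F_m$ have no common nontrivial zero in $\mathbf C^m$. They form a regular sequence, and so have no nonzero linear syzygy. Hence $m=0$, and again $f=0$.

Finally, the nonleading coefficients of $\Phi(f)$ are homogeneous in $f$ and vanish together only at $0$. So $\Phi$ is finite. □

**Lemma 5.2** *If $\sigma>d$, then $\Phi$ is an immersion outside a closed subset of codimension at least two.*

**Proof**
A finite map is generically an immersion. Suppose that the locus where $\Phi$ is not an immersion has a hypersurface component $\Theta$. This component is invariant under $f\mapsto f+cg$. Let $f$ be a general point of $\Theta$.

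Let $Z\subset\mathbf P^{n-1}\times\mathbf P^1$ be the scheme $\mu\nabla f+\lambda\nabla g=0$. Since $g$ is nonsingular, $Z$ avoids $\mu=0$ and embeds in $\mathbf P^{n-1}$. Let $Z'$ be its part over the multiple roots of $\Phi(f)$.

*Step 1: $Z'$ has length at most two.* A multiple root $\lambda_0$ varies holomorphically on $\Theta$ near $f$. The forms $f_0=f+\lambda_0g$ sweep out a piece $\Theta_0$ of a variety of codimension two, and $T\Theta=T\Theta_0+\mathbf Cg$.

At a general $f_0$, the vectors of $T\Theta_0$ vanish at all singular points of $f_0$ and satisfy (1) there, in an affine chart. By (C), and because the root is multiple, there are three possibilities:

(a) $f_0$ has exactly two singular points, both nodes;

(b) $f_0$ has one singular point, of corank one;

(c) $f_0$ has one singular point $\xi$, which is a node with $g(\xi)=0$.

In each case the forms with their marked singular points make a family of dimension $\dim S_d-2$. So $f_0$ is general in a component of that family.

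In (a) and (b) it follows that $g\ne0$ at the singular points, and in (b) that the point is a cusp. There $Z$ is the critical scheme of $f_0/g$, of total length two.

In (c), work in an affine chart, let $H$ be the Hessian of $f_0$ at $\xi$, and solve $\nabla(f_0+\tau g)=0$ for $x$. The remaining equation $f_0+\tau g=0$ of $Z$ becomes
$$-\tfrac12\tau^2\,\nabla g(\xi)^TH^{-1}\nabla g(\xi)+O(\tau^3)=0 .$$
Since $H$ is general, the length is again two.

In every case, the linear equation of $T_f\Theta$ factors through restriction to this piece of length two. In (a) and (b), this is because the piece gives both equations of $T\Theta_0$. In (c), the equation is $h(\xi)=0$. By (C), a nonzero functional cannot factor through two disjoint such pieces. So there is at most one multiple root.

*Step 2: $\mathrm D\Phi_f$ is injective.* Let $h$ lie in its kernel. Over a simple root, $Z$ consists of one reduced point, and $h$ vanishes there by the description of the tangent hyperplane of $\Delta$.

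The finite scheme $Z$ is a complete intersection of $n$ divisors of bidegree $(d-1,1)$. By the residue theorem, the local residues along $Z$ of any form of bidegree $(\sigma,n-2)$ add up to zero. By local duality, the residue pairing on each local algebra of $Z$ is nondegenerate. Both results are in [7, Ch. 5].

Apply them to $\mu^{n-2}hy$ with $y\in S_{\sigma-d}$. Only $Z'$ contributes. Since $\sigma-d\ge1$, the restriction of $y$ to $Z'$ is arbitrary by (C). So $h$ vanishes on $Z'$, and therefore on all of $Z$.

The Künneth formula gives
$$H^{j-1}\big(\mathcal O(d-j(d-1),-j)\big)=0,\qquad 1\le j\le n .$$
Indeed, for $j=1$ the second degree is $-1$, and for $j\ge2$ both degrees are negative, so only $H^n$ can be nonzero. The Koszul resolution now gives $H^0(\mathcal I_Z(d,0))=0$. Thus $h=0$, contrary to the choice of $\Theta$. □

**Theorem 5.3** *Let $n\ge2$, $d\ge3$ and $(n,d)\ne(2,3),(2,4),(3,3)$, and let $g\in S_d$ be nonsingular. For generic $f\in S_d$,*
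$$\Phi^{-1}(\Phi(f))=\{f\circ\gamma:\ \gamma\in GL_n,\ g\circ\gamma=g\}.$$
*For $g=\sum x_i^d$ this set has $d^{n-1}n!$ elements.*

**Proof**
The right side is contained in the left side. For the converse, let $\Sigma_0$ be the locus where $\Phi$ is not an immersion, and put $\Sigma=\Phi^{-1}(\Phi(\Sigma_0))$. By Theorem 5.1 and Lemma 5.2, $\Sigma$ is closed of codimension at least two. So $S_d\setminus\Sigma$ is simply connected.

Let $X$ be an irreducible component of $\{(f,f'):\Phi(f)=\Phi(f')\}$ that dominates the first factor. The projection $X\to S_d$ is finite and surjective onto a smooth variety, hence open. Over $S_d\setminus\Sigma$ it is locally injective, because $\Phi$ is locally injective near $f'$. There it is a connected covering, so it has degree one. A finite birational map onto a smooth variety is an isomorphism. Thus $X$ is the graph of a polynomial map $\psi$.

By Theorem 5.1 and homogeneity, the largest modulus of a root of $\Phi(f)$ is bounded above and below by positive multiples of $\|f\|$. So $\|\psi(f)\|$ is comparable to $\|f\|$, and $\psi$ is linear and invertible.

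The map $\psi$ preserves $\Delta$, so its transpose preserves the Veronese variety. Every automorphism of $\mathbf P^{n-1}$ is linear. Hence $\psi(f)=f\circ\gamma$ for some $\gamma\in GL_n$.

The polynomial $\Phi(\psi(g))=\Phi(g)$ has $-1$ as its only root. Theorem 5.1, applied to $\psi(g)-g$, gives $g\circ\gamma=g$. A generic $f$ avoids the projections of the components that do not dominate, which proves the equality.

The stabilizer of $\sum x_i^d$ consists of the $d^nn!$ monomial matrices whose nonzero entries are $d$-th roots of unity. Exactly the $d$ scalar ones act trivially on $S_d$. □

## 6 Example

The characteristic polynomial does not determine every polynomial, even when it is known for all weights. Take the penalty $x^{12}+y^{12}$ and
$$p=x^6y^4,\qquad p'=-\tfrac{\sqrt3}{2}\,x^8y^2 .$$
Write either polynomial as $w=cx^ay^b$, and let $\lambda\ne0$. The origin is the only critical point of $q_\lambda$ on the axes. The others satisfy
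$$12\lambda x^{12}=-aw,\qquad12\lambda y^{12}=-bw .$$
In both cases $c^6a^{a/2}b^{b/2}=3456$. Computing $w^6$ from the two equations gives $w=-1/(72\lambda^5)$, and the critical value is $w/6$.

Of the $144$ solutions of the two equations, $24$ satisfy $cx^ay^b=w$. They are nondegenerate, since the Hessian determinant in logarithmic coordinates is $24abw^2$. So for both polynomials
$$\det(zI-A_\lambda)=z^{97}\Big(z+\frac1{432\lambda^5}\Big)^{24}.$$

The two penalized polynomials are inequivalent, because their tangent cones at the only degenerate critical point differ. Moreover, $p$ has minimum $0$, while $p'$ is unbounded below.

## 7 Conclusions

For $n\ge2$ and $d\ge3$, apart from three cases, the eigenvalues of the Stetter–Möller matrix determine a generic polynomial up to equivalence within $U$, with no knowledge of its leading form. A small part of the spectrum can be enough. A generic quartic in ten variables has $59049$ critical values. Any $1771$ of them determine it, while $891$ do not suffice. Apart from the same three cases, the exceptional weights of a penalty of degree $d$ determine a generic leading form up to the symmetries of the penalty.

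These are uniqueness results, and they do not provide an efficient reconstruction algorithm. The least number of critical values needed lies between $r+1$ and the number $k<2r$ of Theorem 4.1. The two bounds agree for $(n,d)=(2,5)$ and $(4,3)$. We do not know whether $r+1$ values suffice whenever $N>r$.
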